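# Bias-corrected estimation of the stable tail dependence function without differentiability: minimax exponents and the price of unknown margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bias correction for the stable tail dependence function, in fixed dimension and without assuming differentiability. The bias at level $1/t$ needs an expansion in finitely many unknown powers of $t$ only after integration against test functions, with a remainder of order $t^{-b}$ that may involve $r$ derivatives of the test function. This covers the usual third order condition with negative indices, and also factor models in which even the second order condition fails. Given a bound on the number and range of the powers, we construct a rank-based estimator with uniform error at most $n^{-\gamma+o(1)}$, where $\gamma=b/(1+b+\max(b,r))$, which does not use $b$ or $r$. When the constants defining the class are large enough, no estimator has a better exponent. With known margins the minimax exponent is $b/(1+\max(2b,r))$, which exceeds $\gamma$ exactly when $r>b$. For the copulas of a Pareto factor of index $\nu>1$ with bounded loadings and bounded additive noise, the minimax exponent with unknown margins is $1/(\nu+1)$.

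**Keywords:** Multivariate extreme value statistics, stable tail dependence function, bias correction, factor model, minimax rate, ranks.

**AMS Subject classification:** 62C20, 62G05, 62G20, 62G32.

## 1 Introduction and notations

Losses in a portfolio, or water levels along a coast, often become extreme together because they respond to common shocks. In the simplest models of this mechanism, a few heavy-tailed factors are observed with noise, and the stable tail dependence function is piecewise linear. The noise biases the usual estimator, while the available bias corrections require differentiability. In this paper we determine how far the bias can be removed without that requirement.

Fix $d\ge2$. Let $\mathbf X=(X^{(1)},\dots,X^{(d)})$ have cumulative distribution function (cdf) $F$ with continuous margins $F_1,\dots,F_d$, and put $U^{(j)}=1-F_j(X^{(j)})$. On $\mathbb R_+^d$ define
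$$T(\mathbf u)=\mathbb P\big(U^{(j)}\le u_j\text{ for some }j\big),\qquad L_t(\mathbf x)=t\,T(\mathbf x/t).$$
The stable tail dependence function is $L=\lim_{t\to\infty}L_t$. Given independent copies $\mathbf X_1,\dots,\mathbf X_n$, let $R_i^{(j)}$ be the rank of $X_i^{(j)}$ in the $j$-th coordinate, the largest value having rank one. For real $k>0$, the empirical estimator of Huang (1992) is
$$\widehat L_k(\mathbf x)=\frac1k\sum_{i=1}^n\mathbb 1\{R_i^{(j)}\le kx_j\text{ for some }j\}.$$

Drees and Huang (1998) showed, for $d=2$, that the best attainable rate is $n^{-a/(2a+1)}$ if one knows only that $L_t-L=O(t^{-a})$. To do better, Fougères *et al.* (2015) and Beirlant *et al.* (2016) start from the following assumption.

**Second order condition:** $(L_t-L)/\alpha(t)$ converges uniformly on compact sets to a non-null function, where $\alpha$ is regularly varying with index $\rho<0$.

They add a third order refinement, with index $\rho'<0$, and continuity of the partial derivatives of $L$. Beirlant *et al.* (2016) average $\widehat L_k$ along a ray with a kernel and estimate the bias by regression along that ray. Goegebeur *et al.* (2017) and Zou (2022) refine the estimation of $\rho$. Non-differentiable functions $L$ are allowed by Einmahl *et al.* (2012), Bücher *et al.* (2014), Goix *et al.* (2015) and Bücher *et al.* (2026), but there the bias is either assumed negligible or kept as an error term.

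Differentiability is more than a technical convenience. Let $\mathbf X=(Z,Z+V)$, where $\mathbb P(Z>z)=z^{-\nu}$ for $z\ge1$ and $V$ is an independent symmetric sign. Then $L(\mathbf x)=\max(x_1,x_2)$, and at each point off the diagonal $L_t=L$ for all large $t$. Yet, for $z\ge0$,
$$(L_t-L)(1-zt^{-1/\nu},1)=\tfrac12(\nu-z)_+\,t^{-1/\nu}+O(t^{-2/\nu});\tag{1}$$
see Section 4.5. The bias lives in a shrinking neighbourhood of the diagonal. The second order condition fails, since its limit would be continuous and vanish off the diagonal.

We therefore ask for an expansion only in the sense of distributions. Applying exponentials coordinatewise, put
$$f_s(\mathbf y)=L_{e^s}(e^{\mathbf y}),\qquad f_\infty(\mathbf y)=L(e^{\mathbf y}).$$
For an integer $N\ge1$, let $\mathcal E_N$ be the set of real functions $p$ on $\mathbb R$ such that
$$\Big(\frac{d}{ds}+a_1\Big)\cdots\Big(\frac d{ds}+a_N\Big)p'=0\quad\text{for some }a_1,\dots,a_N\in[1/N,N].$$
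In terms of $t=e^s$, these are the sums $c_0+c_1t^{-a_1}+\dots+c_Nt^{-a_N}$, with logarithmic factors when exponents coincide. Each has a limit $p(\infty)$. Let $\|\psi\|_{(r)}$ be the sum of the $L^1$ norms of $\psi$ and of its partial derivatives up to order $r$.

**Weak expansion condition:** There are $b>0$, $B\ge1$ and integers $r\ge0$, $N\ge1$ such that, for every $\psi\in C_c^\infty((-\infty,0)^d)$, some $p_\psi\in\mathcal E_N$ satisfies
$$\Big|\int f_s\psi-p_\psi(s)\Big|\le Be^{-bs}\|\psi\|_{(r)}\qquad\text{for all }s\ge B.\tag2$$

We write $\mathcal F=\mathcal F(b,r,N,B)$ for the class of cdfs with continuous margins that satisfy (2). Only the copula is restricted. Since the functions $L_t$ are uniformly Lipschitz, (2) implies that $L$ exists, and $p_\psi(\infty)=\int f_\infty\psi$.

Under the third order condition of Beirlant *et al.* (2016), their relation (9) gives $\alpha(t)=ct^\rho(1+O(t^{\rho'+\varepsilon}))$ for every $\varepsilon>0$. Hence (2) holds with $r=0$, any $b<|\rho+\rho'|$, and suitable $N$ and $B$. The example above satisfies (2) with $b=(r+1)/\nu$ for every $r$.

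Section 2 introduces the estimator and determines the minimax exponents over $\mathcal F$, with unknown and with known margins. Section 3 applies the results to factor models. All proofs are in the Appendix. Throughout, $|\cdot|$ is the maximum norm, $\|\cdot\|$ is the supremum norm over $[0,1]^d$, and $\mathbf 1=(1,\dots,1)$.

## 2 Estimators and asymptotic properties

Condition (2) allows the bias to be corrected after smoothing, but finer details require higher thresholds. If only $\kappa$ order statistics are used, the ranks displace the argument of $L_t$ by a random amount of order $\kappa^{-1/2}$, which would cancel the gain. On a box of side $h$, however, this displacement is constant up to an error of about $\sqrt{h/\kappa}$. Thus $\kappa=kh$ order statistics show the details at scale $h$ with accuracy $k^{-1/2}$, although in the wrong place. We recover the place from the preceding, coarser scale.

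Let $K$ be a $C^\infty$ probability density supported in $[-1,1]^d$, and put $K_h=h^{-d}K(\cdot/h)$ and $\widehat f_s(\mathbf y)=\widehat L_{ne^{-s}}(e^{\mathbf y})$. Given $k$, let $\bar m=\lceil\sqrt{\ln k}\,\rceil$ and, for $m=0,\dots,\bar m$,
$$h_m=k^{-m/(2\bar m)},\qquad \Phi_m=K_{h_m}*\cdots*K_{h_{\bar m}},\qquad s_m=\ln\frac n{kh_m},\qquad S_m=\{s_m,s_m+1,\dots,s_m+2N\}.$$
The *fit* of a function $g$ on $S_m$ is an element $p\in\mathcal E_N$ minimising $\max_{s\in S_m}|g(s)-p(s)|$. It plays the role of the regression in Beirlant *et al.* (2016).

Let $P_0(\cdot,\mathbf y)$ be the fit on $S_0$ of $g_0(s,\mathbf y)=\widehat f_s*\Phi_0(\mathbf y)$. For $m=1,\dots,\bar m$, proceed in two steps.

*Alignment.* For $s\in S_m$, put $\mathbf y_{\mathbf w}=\mathbf y+2h_{m-1}\mathbf w$ and let $(\widehat{\boldsymbol\delta},\widehat c)$ minimise
$$\max_{\mathbf w\in\{-d,\dots,d\}^d}\big|\widehat f_s*\Phi_{m-1}(\mathbf y_{\mathbf w}+\boldsymbol\delta)+c-P_{m-1}(s,\mathbf y_{\mathbf w})\big|\tag3$$
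over $c\in\mathbb R$ and over the shifts satisfying
$$|\boldsymbol\delta|\le1,\qquad |\boldsymbol\delta|_{\mathbf y}:=\sum_{j=1}^de^{y_j}|\delta_j|\le (ne^{-s})^{-1/2}\ln n.\tag4$$

*Regression.* Let $P_m(\cdot,\mathbf y)$ be the fit on $S_m$ of
$$g_m(s,\mathbf y)=\widehat f_s*\Phi_m(\mathbf y+\widehat{\boldsymbol\delta})+\widehat c.$$

Ties between minimisers are broken by a fixed rule. For $\mathbf x\in[0,1]^d$, our estimator is
$$L_k^*(\mathbf x)=P_{\bar m}(\infty,\mathbf y),\qquad y_j=\ln\max(x_j,\,k^{-1/2}\ln^3n),$$
truncated to $[\max_jx_j,\sum_jx_j]$. It depends only on the ranks. Its evaluation at a point takes $\exp\{O(\sqrt{\ln k})\}$ minimisations, each in a bounded number of variables.

**Theorem 1:** *There are constants $C$ and $n_0$, depending only on $d,b,r,N,B$ and $K$, with the following property. For $n\ge n_0$ and $F\in\mathcal F(b,r,N,B)$, with probability at least $1-1/n$,*
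$$\|L_k^*-L\|\le e^{C\sqrt{\ln n}}\Big\{\frac1{\sqrt k}+\Big(\frac kn\Big)^bk^{(r-b)_+/2}\Big\}$$
*simultaneously for all $k\in[\ln^6n,\,n/\ln n]$.*

The two terms balance at $k=n^{2\gamma}$, where
$$\gamma=\frac b{1+b+\max(b,r)}.$$
We choose $k$ by the method of Lepski (1990). Let $\lambda_n=\exp\{(\ln n)^{2/3}\}$, and let $\mathcal K$ be the set of powers of two in $[\ln^6n,n/\ln n]$. Let $\widehat k$ be the largest $k\in\mathcal K$ such that $\|L_k^*-L_{k'}^*\|\le\lambda_n/\sqrt{k'}$ for all $k'\in\mathcal K$ with $k'\le k$.

**Corollary 1:** *Fix $N$ and $K$. For every $b$, $r$ and $B$, and all large $n$,*
$$\sup_{F\in\mathcal F(b,r,N,B)}\mathbb E\|L^*_{\widehat k}-L\|\le4\lambda_n\,n^{-\gamma}.$$

For $r=0$ this recovers the exponents available under the third order condition, with a data-driven $k$ and without differentiability. The exponent stays at $b/(2b+1)$ as long as $r\le b$. Replacing the estimate by a nearest stable tail dependence function at most doubles the error.

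We now turn to optimality. For a class $\mathcal H$ of cdfs, let
$$\mathcal R_n(\mathcal H)=\inf_{\widetilde L}\sup_{F\in\mathcal H}\mathbb E\|\widetilde L-L\|,$$
where the infimum is over all estimators based on $\mathbf X_1,\dots,\mathbf X_n$, rank-based or not. Let $\mathcal R_n^0(\mathcal H)$ be the same quantity when the margins are known, that is, when $\mathbf U_1,\dots,\mathbf U_n$ are observed.

**Theorem 2:** *Let $b>0$ and let $r\ge0$ be an integer. For all sufficiently large $N$ and $B$,*
$$\mathcal R_n(\mathcal F(b,r,N,B))=n^{-\gamma+o(1)}.$$

**Theorem 3:** *For all $b>0$, $B\ge1$ and integers $r\ge0$, $N\ge1$,*
$$\mathcal R_n^0(\mathcal F(b,r,N,B))=n^{-\gamma_0+o(1)},\qquad\gamma_0=\frac b{1+\max(2b,r)}.$$

In the classical theory, using ranks changes only the limiting process. Here $\gamma<\gamma_0$ whenever $r>b$, so unknown margins cost a power of $n$, and no estimator avoids this cost.

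These results concern exponents. We do not determine the subpolynomial factors or a limit distribution, and we make no claim about finite sample performance.

## 3 Application to factor models

Call $Z$ a Pareto($\nu$) variable if $\mathbb P(Z>z)=z^{-\nu}$ for $z\ge1$. For $H\ge2$, consider the vectors with continuous margins of the form
$$Z\boldsymbol\Theta+\mathbf V,\qquad 0\le\Theta_j\le H,\quad\mathbb E\Theta_j^\nu\ge H^{-\nu},\quad|\mathbf V|\le H,\tag5$$
where $Z$ is Pareto($\nu$) and independent of $(\boldsymbol\Theta,\mathbf V)$. The joint law of $(\boldsymbol\Theta,\mathbf V)$ is otherwise arbitrary, so the spectral measure may be discrete, singular or continuous. Let $\mathcal G(\nu,H)$ be the class of cdfs with continuous margins and the copula of such a vector.

**Proposition 1.** *Let $\nu>0$ and let $J\ge1$ be an integer. If $N\ge\max(J,\nu,J/\nu)$ and $B$ is large enough, then $\mathcal G(\nu,H)\subset\mathcal F(J/\nu,J-1,N,B)$.*

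Several factors and unbounded noise are also covered.

**Proposition 2.** *Let $\nu>2$ and let $\mathbf X=\sum_{l=1}^pZ_l\boldsymbol\Theta_l+\mathbf V$ have continuous margins. Suppose that the $Z_l$ are independent Pareto($\nu$) variables, independent of $(\boldsymbol\Theta_1,\dots,\boldsymbol\Theta_p,\mathbf V)$. Suppose also that the $\boldsymbol\Theta_l$ are bounded and nonnegative, that $\sum_l\mathbb E\Theta_{lj}^\nu>0$ for each $j$, and that $\mathbb E|\mathbf V|^{\nu+2}<\infty$. Then $F\in\mathcal F(2/\nu,1,N,B)$ for $N\ge\nu$ and some $B$.*

**Corollary 2:** *For $\nu>1$ and $H\ge2$,*
$$\mathcal R_n(\mathcal G(\nu,H))=n^{-1/(\nu+1)+o(1)},\qquad\mathcal R_n^0(\mathcal G(\nu,H))\le n^{-1/\max(\nu,2)+o(1)}.$$
*If $N$ is large enough, the risk of $L^*_{\widehat k}$ is at most $n^{-1/(\nu+1)+o(1)}$, uniformly over $\mathcal G(\nu,H)$ and, when $\nu>2$, for each model of Proposition 2.*

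For comparison, balancing the bias (1) against a stochastic error $k^{-1/2}$ gives $n^{-1/(\nu+2)}$ for the empirical estimator. The same exponent appears in the bound of Zhang *et al.* (2023) for the peaks-over-threshold estimator in linear factor models. They improve on it for a noise-free model with known tail index, observed on its original scale. Corollary 2 allows noise, random loadings and arbitrary continuous margins.

## 4 Appendix: Proofs

Below, $n$ is large, and $C$ and the implied constants depend only on the parameters fixed in the statement being proved. Write $\nabla_{\mathbf v}G(\mathbf z)=G(\mathbf z+\mathbf v)-G(\mathbf z)$. Since the $U^{(j)}$ are uniform, the definition of $f_s$ gives
$$|f_s(\mathbf y)-f_s(\mathbf y')|\le\sum_j|e^{y_j}-e^{y_j'}|,\qquad f_s(\mathbf y+c\mathbf 1)=e^cf_{s-c}(\mathbf y).\tag6$$
By the second identity, (2) extends to test functions supported in $(-\infty,A)^d$, for any fixed $A$, after a change of $B$. Also, since $T$ is the probability of a union, $G=f_s$ is submodular:
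$$\nabla_{\mathbf v}\nabla_{\mathbf v'}G\le0\quad\text{if }\mathbf v,\mathbf v'\ge\mathbf 0\text{ have disjoint supports.}\tag7$$
Convolution with a probability density preserves (7).

### 4.1 Proof of Theorem 1

We need three lemmas. The first shows that extrapolation is stable, although the exponents are unknown.

**Lemma 1.** *For $p\in\mathcal E_{2N}$ and $s_0\in\mathbb R$,*
$$\sup_{s\ge s_0}\big(|p(s)|+|p'(s)|\big)\le C\max_{0\le i\le2N}|p(s_0+i)|.$$

*Proof.* By translation, take $s_0=0$. The function $p$ solves an equation of order $2N+1$ with real characteristic roots. By Rolle's theorem, a nonzero solution has at most $2N$ zeros. Hence the linear map from $(p,p',\dots,p^{(2N)})(0)$ to $(p(0),\dots,p(2N))$ is invertible. It depends continuously on the exponents, which range over a compact set, so its inverse is uniformly bounded.

The vector $(p',\dots,p^{(2N)})$ solves a linear system whose matrix ranges over a compact set and has eigenvalues at most $-1/(2N)$. It therefore decays exponentially, uniformly in the exponents. Integrating $p'$ bounds $p$. $\square$

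The bound on the initial values also shows that fits exist. Let $P$ be the fit of $g$ on $\{s_0,\dots,s_0+2N\}$, and let $p\in\mathcal E_N$. Since $P-p\in\mathcal E_{2N}$, the lemma gives
$$\sup_{s\ge s_0}|P(s)-p(s)|\le C\max_{0\le i\le2N}|(g-p)(s_0+i)|.\tag8$$

The second lemma says that ranks act locally as a shift. It rests on an oscillation bound of the type studied by Stute (1984).

**Lemma 2.** *Fix $A\ge1$. With probability at least $1-1/n$, the following holds for all $s$ with $\kappa:=ne^{-s}\le n/\ln n$. On the box $\{\mathbf y:\kappa^{-1}\ln^2n\le e^{y_j}\le e^A\text{ for all }j\}$ we have $|\widehat f_s-f_s|\le C\kappa^{-1/2}\ln n$. Moreover, on this box there are a real function $c_s$ and a continuous map $\Lambda_s(\mathbf y)=(\Lambda_{s,j}(y_j))_j$ such that*
$$|\Lambda_{s,j}(y_j)-y_j|\le C\sqrt{\frac{\ln n}{\kappa e^{y_j}}},\tag9$$
$$\big|\widehat f_s(\mathbf y+\mathbf v)-f_s(\Lambda_s(\mathbf y)+\mathbf v)-c_s(\mathbf y)\big|\le C\Big(\sqrt{\frac{|\mathbf v|}\kappa}+\frac1\kappa\Big)\ln n,\qquad|\mathbf v|\le A.\tag{10}$$

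*Proof.* Let $T_n$ be the empirical version of $T$ based on $\mathbf U_1,\dots,\mathbf U_n$. Put $\mathbb G=T_n-T$ and $\omega(x)=\sqrt{x\ln n/n}+\ln n/n$. The difference of the indicators defining $T(\mathbf u)$ and $T(\mathbf u')$ has variance at most $d|\mathbf u-\mathbf u'|$. Bernstein's inequality and a union bound give, with probability at least $1-1/n$,
$$|\mathbb G(\mathbf u)-\mathbb G(\mathbf u')|\le C\omega(|\mathbf u-\mathbf u'|)\tag{11}$$
for all pairs in $\{0,1/n,\dots,1\}^d$. Since $T_n$ is monotone and $T$ is Lipschitz, (11) extends to $[0,1]^d$ with a larger $C$.

Let $Q_j$ be the piecewise linear function with $Q_j(0)=0$ whose value at $i/n$ is the $i$-th smallest of the $U^{(j)}_l$. With $Q(\mathbf u)=(Q_j(u_j))_j$, we have
$$\widehat f_s(\mathbf y)=e^sT_n(Q(\mathbf u)),\qquad\mathbf u=e^{\mathbf y-s\mathbf 1}.$$
The $j$-th empirical margin equals $\lfloor nu\rfloor/n$ at $Q_j(u)$. So (11), applied on the $j$-th axis, gives
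$$|Q_j(u)-Q_j(u')-(u-u')|\le C\omega(|Q_j(u)-Q_j(u')|).$$
This implies $|Q_j(u)-Q_j(u')|\le C(|u-u'|+\ln n/n)$, and hence
$$|Q_j(u)-Q_j(u')-(u-u')|\le C\omega(|u-u'|).\tag{12}$$

Put $\Lambda_{s,j}(y_j)=s+\ln Q_j(u_j)$ and $c_s(\mathbf y)=e^s\mathbb G(Q(\mathbf u))$. Taking the second argument equal to zero in (11) and (12) proves the first assertion and (9). Next,
$$Q_j(u_je^{v_j})-Q_j(u_j)e^{v_j}=\{Q_j(u_je^{v_j})-Q_j(u_j)-u_j(e^{v_j}-1)\}+(u_j-Q_j(u_j))(e^{v_j}-1).$$
By (12), this is $O(\omega(|\mathbf v|e^{-s}))$. By (11) and (12), so is $\mathbb G(Q(\mathbf ue^{\mathbf v}))-\mathbb G(Q(\mathbf u))$. Use the Lipschitz property of $T$ and multiply by $e^s$ to obtain (10). $\square$

The alignment need not find the true shift, which is not identifiable where $L$ is linear. The third lemma shows that this does not matter: a shift that is invisible after smoothing is harmless before smoothing. Its proof uses a perturbed form of a monotonicity property of submodular functions that are linear along $\mathbf 1$, the L-convex functions of Murota (2003).

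**Lemma 3.** *Let $G$ be continuous and satisfy (7), and fix $\mathbf y$. Suppose that, for some $\Gamma,\beta\ge0$,*
$$|\nabla_{\mathbf v}\nabla_{c\mathbf 1}G(\mathbf z)|\le\Gamma\big(|c|\,|\mathbf v|_{\mathbf y}+\beta\big)\quad\text{whenever }|\mathbf z-\mathbf y|,|\mathbf v|,|c|\le2d+3.\tag{13}$$
*Let $|\boldsymbol\delta|\le2$, $0<h\le1$, $c'\in\mathbb R$ and $D=\nabla_{\boldsymbol\delta}G+c'$. Then, with $C$ depending only on $d$,*
$$|D(\mathbf y)|\le\max_{\mathbf w\in\{-d,\dots,d\}^d}|D*K_h(\mathbf y+2h\mathbf w)|+C\Gamma\big(h|\boldsymbol\delta|_{\mathbf y}+\beta\big).$$

*Proof.* Give every vector an extra coordinate with index $0$ and value $0$. Choose distinct integers $w_0=0,w_1,\dots,w_d$, forming a set of consecutive integers, such that $w_i<w_j$ implies $\delta_i\le\delta_j$. The cone
$$\mathcal C=\{\mathbf u:u_i\le u_j\text{ whenever }w_i<w_j\}$$
contains $\boldsymbol\delta$. It is generated by the $d$ nonzero vectors of the form $\mathbf 1_{\{j:w_j\ge l\}}$ or $-\mathbf 1_{\{j:w_j\le-l\}}$, with integer $l\ge1$.

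Let $\mathbf u\in\mathcal C$ with $|\mathbf u|\le2d+1$, and let $\mathbf z\in\{\mathbf y,\mathbf y-\mathbf u\}$. Expand $\mathbf u$ and $\boldsymbol\delta$ in the generators and telescope. This writes $\nabla_{\mathbf u}\nabla_{\boldsymbol\delta}G(\mathbf z)$ as a sum of $d^2$ terms $\nabla_{\mathbf u'}\nabla_{\boldsymbol\delta'}G(\mathbf z')$. Here $\mathbf u'$ and $\boldsymbol\delta'$ are nonnegative multiples of generators, $|\mathbf u'|\le|\mathbf u|$, $|\boldsymbol\delta'|_{\mathbf y}\le|\boldsymbol\delta|_{\mathbf y}$ and $|\mathbf z'-\mathbf y|\le2d+3$.

If the two generators have opposite signs, their supports are disjoint and the term is nonnegative by (7). If they have the same sign, their supports are nested. Of $\mathbf u'$ and $\boldsymbol\delta'$, call $c\mathbf 1_I$ the one with the larger support and $\mathbf v$ the other. By (7) and (13),
$$\nabla_{\mathbf v}\nabla_{c\mathbf 1_I}G(\mathbf z')=\nabla_{\mathbf v}\nabla_{c\mathbf 1}G(\mathbf z')-\nabla_{\mathbf v}\nabla_{c\mathbf 1_{I^c}}G(\mathbf z'+c\mathbf 1_I)\ge-\Gamma(|c|\,|\mathbf v|_{\mathbf y}+\beta).$$
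Whichever support is larger, $|c|\,|\mathbf v|_{\mathbf y}\le|\mathbf u'|\,|\boldsymbol\delta'|_{\mathbf y}$. Therefore
$$D(\mathbf z+\mathbf u)-D(\mathbf z)\ge-d^2\Gamma(|\mathbf u|\,|\boldsymbol\delta|_{\mathbf y}+\beta).$$

For $|\mathbf v|\le h$, both $2h\mathbf w+\mathbf v$ and $2h\mathbf w-\mathbf v$ belong to $\mathcal C$. With $E=C\Gamma(h|\boldsymbol\delta|_{\mathbf y}+\beta)$, it follows that
$$D(\mathbf y-2h\mathbf w-\mathbf v)-E\le D(\mathbf y)\le D(\mathbf y+2h\mathbf w-\mathbf v)+E.$$
Integrate against $K_h(\mathbf v)$. $\square$

We now prove the theorem on the event of Lemma 2, with $A$ a large constant depending on $d$. Put
$$\varrho=k^{1/(2\bar m)},\qquad\eta=\sqrt{\varrho/k}\,\ln n,\qquad\beta=(k/n)^bk^{(r-b)_+/2}.$$
Since $h_{m-1}/h_m=\varrho\ge2$, the density $\Phi_m$ is supported in $[-2h_m,2h_m]^d$. Also $\|\Phi_m\|_{(r)}\le Ch_m^{-r}$. As $k^{-1/2}\le h_m\le1$,
$$e^{-bs_m}h_m^{-r}=(k/n)^bh_m^{b-r}\le\beta.\tag{14}$$

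Let $\mathcal D_m$ be the set of points within distance $2d\sum_{l=m}^{\bar m-1}h_l\le4d$ of the box $[\ln(k^{-1/2}\ln^3n),0]^d$. If $\mathbf y\in\mathcal D_m$, the points $\mathbf y_{\mathbf w}$ in (3) belong to $\mathcal D_{m-1}$. For $s\in S_m$ we have $e^{-2N}kh_m\le\kappa\le kh_m$, and $kh_m\ge\sqrt k$. So Lemma 2 applies at all points within distance $2$ of $\mathcal D_m$. Define
$$\epsilon_m=\sup_{\mathbf y\in\mathcal D_m,\,s\in S_m}|g_m(s,\mathbf y)-f_s*\Phi_m(\mathbf y)|,\qquad e_m=\sup_{\mathbf y\in\mathcal D_m,\,s\ge s_m}|P_m(s,\mathbf y)-f_s*\Phi_m(\mathbf y)|.$$
Since $s_m\ge\ln\ln n$, we may apply (2) to $\psi=\Phi_m(\mathbf y-\cdot)$. With (8) and (14), this gives
$$e_m\le C(\epsilon_m+\beta).\tag{15}$$
Lemma 2 gives $\epsilon_0\le C\eta$. To bound $\epsilon_m$ for $m\ge1$, fix $\mathbf y\in\mathcal D_m$ and $s\in S_m$, and put $G=f_s*\Phi_m$ and $h=h_{m-1}$.

We first verify (13). For $\mathbf z,\mathbf v$ as in (13), let $g(\tau)=\nabla_{\mathbf v}(f_\tau*\Phi_m)(\mathbf z)$. By (6), $|g|\le C|\mathbf v|_{\mathbf y}$. By (2) and (14), some $p\in\mathcal E_N$ satisfies $|g-p|\le C\beta$ on $[s-2d-3,\infty)$. Lemma 1 gives $|p|+|p'|\le C(|\mathbf v|_{\mathbf y}+\beta)$ on this interval. Using (6) again,
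$$|\nabla_{\mathbf v}\nabla_{c\mathbf 1}G(\mathbf z)|=|e^cg(s-c)-g(s)|\le C(|c|\,|\mathbf v|_{\mathbf y}+\beta).$$

Next we bound the minimum of (3). For $|\mathbf v|\le(2d+2)h$, the right-hand side of (10) is $O(\eta)$. By (9) and the intermediate value theorem, applied in each coordinate, there is $\boldsymbol\delta^0$ with $|\boldsymbol\delta^0|\le1$ and $\Lambda_s(\mathbf y+\boldsymbol\delta^0)=\mathbf y$. Moreover $|\boldsymbol\delta^0|_{\mathbf y}\le C\sqrt{\ln n/\kappa}$, so $\boldsymbol\delta^0$ satisfies (4). Taking $\boldsymbol\delta^0$ and $c=-c_s(\mathbf y+\boldsymbol\delta^0)$ shows that the minimum of (3) is at most $e_{m-1}+C\eta$.

Now let
$$\boldsymbol\delta=\Lambda_s(\mathbf y+\widehat{\boldsymbol\delta})-\mathbf y,\qquad D=\nabla_{\boldsymbol\delta}G+\widehat c+c_s(\mathbf y+\widehat{\boldsymbol\delta}).$$
By (4) and (9), $|\boldsymbol\delta|\le2$ and $h|\boldsymbol\delta|_{\mathbf y}\le C\eta$. Since $\Phi_{m-1}=K_h*\Phi_m$, relation (10) at $\mathbf y+\widehat{\boldsymbol\delta}$ yields
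$$\widehat f_s*\Phi_{m-1}(\mathbf y_{\mathbf w}+\widehat{\boldsymbol\delta})+\widehat c=f_s*\Phi_{m-1}(\mathbf y_{\mathbf w})+D*K_h(\mathbf y_{\mathbf w})+O(\eta),$$
$$g_m(s,\mathbf y)=G(\mathbf y)+D(\mathbf y)+O(\eta).$$
The first line gives $\max_{\mathbf w}|D*K_h(\mathbf y_{\mathbf w})|\le2e_{m-1}+C\eta$. The second line and Lemma 3 then give
$$\epsilon_m\le2e_{m-1}+C(\eta+\beta).$$

Together with (15), this shows that $e_{\bar m}\le C^{\bar m+1}(\eta+\beta)$. Let $s\to\infty$ in the definition of $e_{\bar m}$. By (6), smoothing $f_\infty$ with $\Phi_{\bar m}$ and raising the small coordinates of $\mathbf x$ cost $O(k^{-1/2}\ln^3n)$. The final truncation does not increase the error. The theorem follows because $\bar m\le1+\sqrt{\ln n}$ and $\varrho\le e^{\sqrt{\ln n}}$.

### 4.2 Proof of Corollary 1

Let $k_0$ be the largest element of $\mathcal K$ not exceeding $n^{2\gamma}$. On the event of Theorem 1, all $k\in\mathcal K$ with $k\le k_0$ satisfy
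$$\|L_k^*-L\|\le2e^{C\sqrt{\ln n}}k^{-1/2}\le\tfrac12\lambda_nk^{-1/2}.$$
Hence $\widehat k\ge k_0$, and $\|L^*_{\widehat k}-L\|\le\frac32\lambda_nk_0^{-1/2}\le3\lambda_nn^{-\gamma}$. The complementary event contributes at most $d/n$ to the risk.

### 4.3 Proof of Theorem 2

The upper bound is Corollary 1. We describe the lower bound constructions for $d=2$. For larger $d$, add copies of the first coordinate. We use the two-point principle: if two stable tail dependence functions are at distance $\Delta_n$, and the test choosing the one nearer to an estimator has error probabilities summing to at least $1/2$, then the maximal risk of that estimator is at least $\Delta_n/8$.

We begin with a bound of the type obtained by Drees and Huang (1998):
$$\mathcal R_n(\mathcal F),\ \mathcal R_n^0(\mathcal F)\ge C^{-1}n^{-b/(2b+1)}.\tag{16}$$
Let $U^{(1)}$ be uniform. Let $U^{(2)}=U^{(1)}$ with probability $\pi(U^{(1)})$, and $U^{(2)}=1-U^{(1)}$ otherwise. Take either $\pi\equiv\frac12$ or $\pi(u)=\frac12+\tau^b\mathbb 1\{\min(u,1-u)\le\tau\}$. In both cases $U^{(2)}$ is uniform, and $T(\mathbf u)=u_1+u_2-\int_0^{\min(u_1,u_2)}\pi$ on $[0,\frac12]^2$. Hence $|f_s-f_\infty|\le e^{-bs}$ on $(-\infty,0)^2$ for $s\ge1$, and both laws belong to $\mathcal F$. Their functions $L$ are at distance $\tau^b$, and their $\chi^2$ divergence is $8\tau^{2b+1}$. Taking $\tau$ to be a small multiple of $n^{-1/(2b+1)}$ proves (16).

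It remains to show that, for all $\nu>0$ and $H\ge2$,
$$\mathcal R_n(\mathcal G(\nu,H))\ge n^{-1/(\nu+1)-o(1)}.\tag{17}$$
Indeed, Proposition 1 with $J=r+1$ and $\nu=(r+1)/b$ then gives the exponent $b/(1+b+r)$ over $\mathcal F$, and $\gamma$ is the smaller of this and $b/(2b+1)$.

*Step 1: the family.* Fix $\varepsilon\in(0,1)$ and an integer $m\ge3/\varepsilon$. Put
$$\sigma=n^{-1/(\nu+1)-\varepsilon},\qquad h=\sigma n^{-\varepsilon},\qquad\ell=h/(D+1),$$
where the integer $D\le Cn^\varepsilon\ln n$ is specified in Step 3. Let $\zeta$ be the $m$-th derivative of a nonzero $C^\infty$ function supported in $[0,1]$, scaled so that $|\zeta|\le1$. For $\boldsymbol\theta\in[-1,1]^{D+1}$, define the density
$$\varphi_{\boldsymbol\theta}(z)=\frac1h\Big\{1+\sum_{i=0}^D\theta_i\zeta(z/\ell-i)\Big\},\qquad0\le z\le h.$$
Let
$$X^{(1)}=Z,\qquad X^{(2)}=Z(1+S)+V,$$
where $Z,S,V$ are independent, $Z$ is Pareto($\nu$), $S$ has density $\varphi_{\boldsymbol\theta}$, and $V$ has a fixed $C^\infty$ density $v$ supported in $[-1,1]$. This vector has the form (5).

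Call an observation *low* if $Z\le1/\sigma$, and *high* otherwise. The function $\varphi_{\boldsymbol\theta}-\varphi_{\mathbf 0}$ is the $m$-th derivative of a function of $L^1$ norm at most $C\ell^m$. Given $Z\le1/\sigma$, the densities of $S+V/Z$ under $\boldsymbol\theta$ and under $\mathbf 0$ therefore differ in $L^1$ by at most $C(\ell Z)^m\le Cn^{-3}$. So we may draw $S$ from $\varphi_{\mathbf 0}$ for all low observations, at a total variation cost of $O(n^{-2})$ for the sample.

*Step 2: the ranks split into small groups.* Divide the high range into the cells
$$I_c=\big(\sigma^{-1}e^{10\sigma c},\ \sigma^{-1}e^{10\sigma(c+1)}\big],\qquad c=0,1,\dots$$
Then $n\mathbb P(Z\in I_c)\le Cn\sigma^{\nu+1}\le Cn^{-\varepsilon}$. Let $\mathcal I$ record the low observations in full and the cell of each high observation. Its law does not depend on $\boldsymbol\theta$.

A *run* is a maximal sequence of consecutive occupied cells. Let $\Omega$ be the event that $I_0$ is empty, that no occupied cell has its left endpoint above $n^{2/\nu}$, and that no run contains more than $m$ observations. This event is determined by $\mathcal I$. A run with more than $m$ observations contains one with $m$ others in its own cell or the next $m$ cells. Hence
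$$\mathbb P(\Omega^c)\le Cn^{-\varepsilon}+n^{-1}+n(Cn^{-\varepsilon})^m\to0.$$

High observations satisfy $|\ln(X^{(2)}/Z)|\le3\sigma$, and low ones satisfy $X^{(2)}\le\sigma^{-1}e^{2\sigma}$. On $\Omega$, all high observations thus exceed all low ones in both coordinates, and distinct runs are ordered in the same way in both coordinates. Given $\mathcal I$, the ranks are then determined by the two orderings within each run, and the runs are independent.

*Step 3: matching the orderings.* Consider a run of $p\le m$ observations in the cells $c+j_1,\dots,c+j_p$, where $0\le j_i<m$. Let $e^\tau$ be the left endpoint of $I_c$. By the scale invariance of the Pareto law, the conditional law of $e^{-\tau}Z_i$ depends only on $j_i$. So the probability of a given pair of orderings has the form
$$\Pi_{\boldsymbol\theta}(\tau)=\int_{\mathbb R^p}\Gamma_{\boldsymbol\theta}(\mathbf z)\prod_{i=1}^pe^\tau v(e^\tau z_i)\,d\mathbf z,$$
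where $z_i$ stands for $e^{-\tau}V_i$ and $\Gamma_{\boldsymbol\theta}\in[0,1]$ does not depend on $\tau$. This formula defines $\Pi_{\boldsymbol\theta}$ for all real $\tau$. Differentiating the product shows that $|\Pi_{\boldsymbol\theta}^{(m)}|\le C$, uniformly in $\boldsymbol\theta$ and $D$.

The number of choices of $p$, of the $j_i$ and of the orderings depends only on $m$. List the values of all the corresponding functions $\Pi_{\boldsymbol\theta}$ on the grid $n^{-\varepsilon}\mathbb Z\cap[0,(2/\nu)\ln n]$, together with $\mathbb E_{\boldsymbol\theta}(1+S)^\nu$. Let $D$ be the length of this list.

By the Borsuk–Ulam theorem, a continuous map from the boundary of $[-1,1]^{D+1}$ to $\mathbb R^D$ takes the same value at some pair $\pm\boldsymbol\theta$. This device is standard for lower bounds in approximation theory; see DeVore *et al.* (1989). Our list is polynomial in $\boldsymbol\theta$, so we can fix such a pair.

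Each $\Pi_{\boldsymbol\theta}-\Pi_{-\boldsymbol\theta}$ vanishes on the grid. By the remainder formula for interpolation at $m$ neighbouring grid points, it is $O(n^{-\varepsilon m})=O(n^{-3})$ on $[0,(2/\nu)\ln n]$. There are at most $n$ runs. Hence the total variation distance between the laws of the ranks under $\boldsymbol\theta$ and $-\boldsymbol\theta$ is at most $\mathbb P(\Omega^c)+O(n^{-2})$, which tends to zero.

*Step 4: separation.* Let $\mu$ be the common value of $\mathbb E_{\pm\boldsymbol\theta}(1+S)^\nu$. The two stable tail dependence functions are $\mathbb E_{\pm\boldsymbol\theta}\max\{x_1,x_2(1+S)^\nu/\mu\}$. Let $E(z)$ be their difference at $x_1=(1+z)^\nu/(2\mu)$ and $x_2=1/2$, for $0\le z\le h$. Then
$$E'(z)=-\frac{\nu(1+z)^{\nu-1}}{2\mu}\int_z^h(\varphi_{\boldsymbol\theta}-\varphi_{-\boldsymbol\theta}).$$
On $[i\ell,(i+1)\ell]$ the integral equals $(2\theta_i\ell/h)\int_{z/\ell-i}^1\zeta$, and $|\theta_i|=1$ for some $i$. So $E'$ has constant sign and modulus at least $\ell/(Ch)$ on an interval of length $\ell/C$. Consequently
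$$\sup|E|\ge\frac h{C(D+1)^2}\ge n^{-1/(\nu+1)-5\varepsilon}.$$

*Step 5: from ranks to arbitrary estimators.* We use a Ramsey argument of the kind in Moran *et al.* (1985). Fix $n$, a test $\phi$ and $\eta>0$. The two copulas have densities. Choose $M\ge n^2/\eta$ so large that averaging these densities over the squares of the $M\times M$ grid changes each law of the sample by at most $\eta$ in total variation. Two observations share a row or a column of this grid with probability at most $\eta$.

Take integers $a_1<\dots<a_{2n}$ and an array of ranks. Draw independent uniform variables on the intervals $[a_i,a_i+1)$. Use the first $n$ as the values of the first coordinate and the last $n$ as those of the second, arranged according to the ranks. Record the mean of $\phi$, rounded down to a multiple of $\eta$. Doing this for all arrays of ranks colours the $2n$-subsets of $\mathbb N$ with finitely many colours. By Ramsey's theorem, there is a set of $2M$ integers all of whose $2n$-subsets have the same colour.

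Let $F_1$ be uniform on the union of the unit intervals starting at the $M$ smallest of these integers, and define $F_2$ likewise from the $M$ largest. With these margins, the mean of $\phi$ under either copula is within $O(\eta)$ of the mean of one and the same $[0,1]$-valued function of the ranks. By Step 3, its error probabilities sum to at least $1/2$ when $n$ is large and $\eta$ is small. Changing the margins affects neither $L$ nor membership of $\mathcal G(\nu,H)$. Step 4 now gives (17), as $\varepsilon$ is arbitrary.

### 4.4 Proof of Theorem 3

*Upper bound.* Let $k=n^{2\gamma_0}$. In this proof, put $h_m=2^{-m}$ and $s_m=\ln\{n/(kh_m^2)\}$ for $0\le m\le\bar m$, where $\bar m$ is the largest integer with $h_{\bar m}\ge k^{-1/2}$. Let $\Psi_0=K$ and $\Psi_m=K_{h_m}-K_{h_{m-1}}$. With $\widetilde f_s(\mathbf y)=e^sT_n(e^{\mathbf y-s\mathbf 1})$, define
$$g_m(s,\mathbf y)=\int_0^1\widetilde f_{s+\tau}*\Psi_m(\mathbf y)\,d\tau.$$
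This is the average over $i$ of
$$e^s\int\chi\Big(\max_j\{y_j-z_j-\ln U_i^{(j)}\}-s\Big)\Psi_m(\mathbf z)\,d\mathbf z,\qquad\chi(w)=\int_0^1e^\tau\mathbb 1\{\tau\le w\}\,d\tau.$$
The function $\chi$ is bounded and Lipschitz, and $\int\Psi_m=0$ for $m\ge1$. So these variables are bounded by $Ce^sh_m$. For $\mathbf y\le\mathbf 0$ they vanish outside an event of probability $Ce^{-s}$. By Bernstein's inequality, with probability at least $1-1/n$,
$$|g_m(s,\mathbf y)-\mathbb Eg_m(s,\mathbf y)|\le Ck^{-1/2}\ln n$$
for all $m$, all $s\in\{s_m,\dots,s_m+2N\}$ and all $e^{\mathbf y}\in\{1/n,\dots,1\}^d$.

The set $\mathcal E_N$ is stable under $p\mapsto\int_0^1p(\cdot+\tau)d\tau$. By (2), there is thus an element of $\mathcal E_N$ with limit $f_\infty*\Psi_m(\mathbf y)$ whose distance from $\mathbb Eg_m(\cdot,\mathbf y)$ on $[s_m,\infty)$ is at most
$$Ce^{-bs_m}h_m^{-r}\le C(k/n)^bk^{(r-2b)_+/2}=Ck^{-1/2}.$$
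By (8), the limit of the fit of $g_m$ estimates $f_\infty*\Psi_m(\mathbf y)$ within $Ck^{-1/2}\ln n$. Sum over $m$, noting that $\sum_m\Psi_m=K_{h_{\bar m}}$. Extend the estimate from the nearest grid point and truncate it to $[0,d]$. By (6), its risk is $O(n^{-\gamma_0}\ln^2n)$.

*Lower bound.* In view of (16), it suffices to obtain a bound of order $h=n^{-b/(r+1)}$. Start from $(Z,Ze^S)$, where $Z$ is Pareto(1) and $S$ is independent and uniform on $[-2h,2h]$. For this vector $T=L$ on $[0,\frac12]^2$. Since $\ln\mathbb Ee^S=O(h^2)$, the density of $\mathbf U$ is $1/(4hu_2)$ on the set
$$\{u_1\le1/n,\ |\ln(u_2/u_1)|\le h\}.$$

Let $\zeta$ be the $r$-th derivative of a nonzero $C^\infty$ function supported in $[-1,1]$. Let $\chi_0$ be smooth, equal to one on $[0,\frac12]$ and to zero on $[1,\infty)$. Add to $T$ the function
$$\varepsilon h\,u_1\,\chi_0(nu_1)\,\zeta\big(h^{-1}\ln(u_2/u_1)\big).$$
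It vanishes on the boundary of the unit square. Its mixed derivative is supported in the set above and bounded by $C\varepsilon/(hu_2)$. For a small constant $\varepsilon$ we therefore obtain a second law with uniform margins. The two laws of the sample are at total variation distance at most $C\varepsilon\le\frac12$, and the two functions $L$ are at distance at least $\varepsilon h/C$.

For the second law, and for $\mathbf y<\mathbf 0$ and $s\ge1$,
$$(f_s-f_\infty)(\mathbf y)=\varepsilon he^{y_1}\{\chi_0(ne^{y_1-s})-1\}\,\zeta\big((y_2-y_1)/h\big).$$
This vanishes unless $e^{-s}>1/(2n)$. In that case, integrating by parts $r$ times in $y_2$ bounds its integral against $\psi$ by
$$C\varepsilon h^{r+1}\|\psi\|_{(r)}\le C\varepsilon e^{-bs}\|\psi\|_{(r)}.$$
So both laws belong to $\mathcal F$ for small $\varepsilon$, and the two-point principle applies. Adding copies of the first coordinate only replaces $y_1$ by $\max_{j\ne2}y_j$.

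### 4.5 Proof of Proposition 1

Let $\mathbf X$ be given by (5). For thresholds $q_j\ge2H$, conditioning on $(\boldsymbol\Theta,\mathbf V)$ gives
$$\mathbb P(X^{(j)}>q_j\text{ for some }j)=\mathbb E\max_j\Theta_j^\nu(q_j-V_j)^{-\nu}.$$
In particular,
$$\{1-F_j(1/z)\}^{1/\nu}=z\,\{\mathbb E\,\Theta_j^\nu(1-zV_j)^{-\nu}\}^{1/\nu}.$$
The right-hand side is smooth near $z=0$, with derivative at zero in $[1/H,H]$. Inverting it gives, for small $\mathbf u$,
$$T(\mathbf u)=\mathbb E\max_jW_ju_j\exp\{\xi_j(u_j^{1/\nu})\},\qquad W_j=\Theta_j^\nu/\mathbb E\Theta_j^\nu.\tag{18}$$
The random functions $\xi_j$ vanish at zero. On a fixed neighbourhood of zero, their derivatives of each order are bounded in terms of $\nu$ and $H$.

In the example of Section 1, $W_1=W_2=1$, $\xi_1=0$, $\xi_2(z)=\nu Vz+O(z^2)$ and $\mathbb Ee^{\xi_2(z)}=1$. So (18) also proves the assertions made there, including (1).

Put $\sigma=e^{-s/\nu}$, $G(\mathbf z)=\max_jW_je^{z_j}$ and $z_j(\mathbf y,\sigma)=y_j+\xi_j(\sigma e^{y_j/\nu})$. Then $\int f_s\psi=\mathbb Eg(\sigma)$, where
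$$g(\sigma)=\int G(\mathbf z(\mathbf y,\sigma))\psi(\mathbf y)\,d\mathbf y.$$
For small $\sigma$, the map $\mathbf y\mapsto\mathbf z(\mathbf y,\sigma)$ is a diffeomorphism of $(-\infty,1)^d$ onto its image. Both it and its inverse $\mathbf y(\mathbf z,\sigma)$ have bounded derivatives of every positive order in all variables. The function $G$ is Lipschitz on this image.

Differentiating once and then changing variables, we get
$$g'(\sigma)=\sum_j\int\partial_jG(\mathbf z)\,\vartheta_j(\mathbf z,\sigma)\,\psi(\mathbf y(\mathbf z,\sigma))\,d\mathbf z.$$
Here $\vartheta_j$ is the product of $\partial z_j/\partial\sigma$ and the Jacobian, and it is bounded with bounded derivatives. Further derivatives in $\sigma$ do not fall on $G$. Hence $|g^{(J)}|\le C\|\psi\|_{(J-1)}$. By Taylor's formula, $\int f_s\psi$ is within $Ce^{-Js/\nu}\|\psi\|_{(J-1)}$ of a polynomial of degree at most $J-1$ in $e^{-s/\nu}$, which belongs to $\mathcal E_N$.

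### 4.6 Proof of Proposition 2

Put $\mathbf Y_l=\mathbf X-Z_l\boldsymbol\Theta_l$, which has a finite second moment. Take thresholds $q_j$ with $q=\min_jq_j$ large, and let $E$ be the event that $X^{(j)}>q_j$ for some $j$. Let $\Omega_l$ be the event that $|\mathbf V|\le\varepsilon q$ and $Z_{l'}\le\varepsilon q$ for all $l'\ne l$.

For a small constant $\varepsilon$, we have $|\mathbf Y_l|\le q/2$ on $\Omega_l$, and the events $E\cap\Omega_l$ are disjoint. Outside $\bigcup_l\Omega_l$, either the noise or two of the factors exceed $\varepsilon q$, which has probability $O(q^{-\nu-2})$. Integrating over $Z_l$,
$$\mathbb P(E)=\sum_l\mathbb E\big[\mathbb 1_{\Omega_l}\max_j\Theta_{lj}^\nu(q_j-Y_{lj})^{-\nu}\big]+O(q^{-\nu-2}).$$
Expand the power to first order. The indicator can then be removed, because $\mathbb P(\Omega_l^c)=O(q^{-2})$ and, by the Cauchy–Schwarz inequality, $\mathbb E[|\mathbf Y_l|\mathbb 1_{\Omega_l^c}]=O(q^{-1})$. Thus
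$$\mathbb P(E)=\sum_l\mathbb E\max_j\Theta_{lj}^\nu q_j^{-\nu}(1+\nu Y_{lj}/q_j)+O(q^{-\nu-2}).$$

For a single coordinate this reads $1-F_j(q)=w_jq^{-\nu}(1+c_j/q+O(q^{-2}))$, with $w_j=\sum_l\mathbb E\Theta_{lj}^\nu$. Invert this expansion and substitute. With $\sigma=e^{-s/\nu}$ and $W_{lj}=\Theta_{lj}^\nu/w_j$, we obtain
$$f_s(\mathbf y)=\sum_l\mathbb E\max_jW_{lj}e^{y_j}\big(1+\sigma e^{y_j/\nu}Y'_{lj}\big)+O(\sigma^2)$$
uniformly in $\mathbf y\le\mathbf 0$, where $Y'_{lj}$ is an affine function of $Y_{lj}$.

Fix $l$ and drop it from the notation. Replace the maximum by the term whose index is the first maximiser of $W_je^{y_j}$. That term is affine in $\sigma$, and the error is at most $C\sigma|\mathbf Y'|$. If $\sigma|\mathbf Y'|\le\frac12$, the error vanishes outside the slabs
$$\big|y_i-y_j+\ln(W_i/W_j)\big|\le3\sigma|\mathbf Y'|,\qquad i\ne j,\quad W_iW_j>0.$$
Since $\sup_{y_i}|\psi|\le\int|\partial_i\psi|\,dy_i$, the integral of $|\psi|$ over such a slab is at most $6\sigma|\mathbf Y'|\,\|\psi\|_{(1)}$. So the integral of the error against $|\psi|$ is at most $C\sigma^2|\mathbf Y'|^2\|\psi\|_{(1)}$. The same bound is immediate if $\sigma|\mathbf Y'|>\frac12$. Taking expectations gives (2) with $b=2/\nu$ and $r=1$.

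### 4.7 Proof of Corollary 2

Apply Proposition 1 with $J\ge\nu/(\nu-1)$. Then $r=J-1\ge J/\nu=b$, so $\gamma=1/(\nu+1)$. The parameters of Proposition 2 give the same value of $\gamma$. The upper bounds with unknown margins follow from Corollary 1, and the lower bound is (17). With known margins, Theorem 3 gives the exponent $(J/\nu)/\max(1+2J/\nu,J)$ for every $J$. This tends to $1/\max(\nu,2)$ as $J\to\infty$.
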